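# How Lazy Can Policy Gradient Be? Sharp Thresholds for Global Convergence in Distributed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the lazily aggregated policy gradient (LAPG) method of Chen, Zhang, Giannakis and Başar still finds an optimal policy when plain policy gradient does. For softmax policies with $S$ states and $A$ actions, the answer depends on the relative gradient error $\kappa$ that the communication trigger allows. We show that: i) in every tie-free MDP, softmax policy gradient converges to the global optimum under arbitrary relative errors of size $\kappa<1/((A-1)\sqrt S)$, and this constant is exact; ii) when ties are allowed and $S\ge2$, the threshold has order $1/(A^{3/2}\sqrt S)$; and iii) a constant factor above the tie-free threshold, LAPG itself, run with exact gradients, can converge to nearly the worst policy from an open set of initializations. The failure is caused by unequal staleness across learners, and synchronizing the uploads removes it. In tie-free MDPs, both versions make only $\Theta(\log K)$ uploads in $K$ iterations when $0<\kappa<1/2$.

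## I. Introduction

In distributed reinforcement learning (RL), several learners with private losses help a central controller optimize one policy. Collecting every learner's gradient at every iteration is expensive. Chen, Zhang, Giannakis and Başar [1] proposed LAPG, in which a learner uploads only when its gradient has changed enough relative to the recent steps of the controller. They proved that LAPG approaches stationarity at the same rate as plain policy gradient (PG).

Stationarity is a weak guarantee for softmax policies, because the gradient is small near every deterministic policy, including the worst one. Exact PG nevertheless converges to the global optimum [3]. The proof relies on the signs of gradient entries that can be much smaller than the gradient norm, and a lazy trigger does not protect those signs. It is therefore natural to ask how much laziness is compatible with global convergence.

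### A. Our contributions

The trigger of LAPG has a memory length $D$ and a weight $\xi$. It allows a relative gradient error $\kappa=\sqrt{D\xi}$, and the analysis in [1] covers $D\xi<1/3$. We show that global convergence is governed by the smaller quantity

$$\kappa_*:=\frac1{(A-1)\sqrt S}.$$

It is the exact tolerance of softmax PG to relative errors in tie-free MDPs (Theorems 1 and 2). This statement does not depend on the source of the errors, so it also applies to compressed gradients. Up to an absolute constant, $\kappa_*$ is also the tolerance to the errors that LAPG actually makes (Theorem 3). We further prove a logarithmic bound on uploads that needs no heterogeneity (Theorem 4), and give a modification that converges globally for every $D\xi<1$ (Theorem 5).

### B. Related work

**Softmax PG methods.** Global convergence with exact gradients is due to Agarwal et al. [3]. The rate $O(1/k)$ was proved in [4] and extended to all constant stepsizes in [5]. Its constant can be exponentially large [6], and the slow escape from suboptimal deterministic policies is studied further in [7]. Global convergence survives suitable reweightings of the states [8], [9], which preserve the sign of every gradient entry. Aggressive stochastic updates can instead commit to a suboptimal action [10]. We are not aware of an earlier threshold for errors that can change signs.

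**Distributed RL.** Global guarantees for federated or asynchronous PG have been obtained under gradient domination [11] or Fisher nondegeneracy [12]. For softmax policies with local training, [13] obtains $O(1/\epsilon)$ rounds without regularization and $O(\log(1/\epsilon))$ rounds with entropy regularization, down to a heterogeneity floor. These works do not consider lazy triggers.

**Inexact gradient methods.** Lazy aggregation originates in [2]. Convergence to stationarity under gradient errors is classical [14].

We borrow three ideas. From [3] we take the classification of actions by their limiting advantage, together with the conservation of the sum of the logits. Comparing the logarithm of the loss with the distance traveled comes from margin analyses such as [15]. Nonuniform smoothness comes from [16], where normalized PG is shown to need only $O(\log(1/\epsilon))$ gradients. Theorem 4 shows that the unmodified LAPG trigger attains this order with a constant stepsize.

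**Notation.** $\|\cdot\|$ is the Euclidean or operator norm. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the instance, the parameters and the sequence considered, but not on the iteration index.

## II. Distributed Reinforcement Learning with Softmax Policies

### A. Problem statement

Consider an MDP with $S$ states, $A\ge2$ actions, transition kernel $P$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. Learner $m\in\{1,\dots,M\}$ has loss $\ell_m(s,a)$, and $\ell:=\sum_m\ell_m$. With $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$, the goal is to minimize

$$\mathcal L(\theta)=\sum_{m=1}^M\mathcal L_m(\theta),\qquad \mathcal L_m(\theta):=\mathbb E_{\rho,\pi_\theta}\sum_{t\ge0}\gamma^t\ell_m(s_t,a_t).$$

Let $\mathcal L^*:=\inf\mathcal L$, and let $L$ be a Lipschitz constant of $\nabla\mathcal L$. Write $V_\theta\in\mathbb R^S$ for the value function of $\pi_\theta$ under $\ell$. For any $V\in\mathbb R^S$, define the advantage

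$$c^V(s,a):=\ell(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')-V(s).$$

An instance is **tie-free** if, for every deterministic policy $b$ with value function $V_b$, we have $c^{V_b}(s,a)\ne0$ whenever $a\neq b(s)$. Each such advantage is linear in $\ell$, with coefficient one on $\ell(s,a)$. Thus every $\ell$ outside finitely many hyperplanes is tie-free.

### B. Policy gradient methods

Let $\mu_\theta(s):=\sum_t\gamma^t\,\mathbb P(s_t=s)\in[\rho(s),(1-\gamma)^{-1}]$. The softmax gradient is [3, Lemma C.1]

$$\frac{\partial\mathcal L}{\partial\theta_{s,a}}=\mu_\theta(s)\,\pi_\theta(a|s)\,c^{V_\theta}(s,a).\tag{1}$$

Its entries sum to zero in each state. We study iterations

$$\theta^{k+1}=\theta^k-\alpha g^k,\qquad k\ge1.\tag{2}$$

Write $\pi_k:=\pi_{\theta^k}$, $\nabla^k:=\nabla\mathcal L(\theta^k)$ and $e^k:=g^k-\nabla^k$, and set $g^k:=0$ for $k\le0$.

## III. Lazy Aggregation as a Relative Error

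In LAPG with exact gradients, $g^k$ is the sum of the most recently uploaded gradients. All learners upload at $k=1$. Afterwards, if learner $m$ last uploaded at $\hat\theta_m$, it uploads at iteration $k$ exactly when

$$\|\nabla\mathcal L_m(\theta^k)-\nabla\mathcal L_m(\hat\theta_m)\|^2\ge\frac{\xi}{\alpha^2M^2}\sum_{d=1}^D\|\theta^{k+1-d}-\theta^{k-d}\|^2.\tag{3}$$

This is the rule of [1] with the sampling variance set to zero. We analyze it within a larger class.

**Definition 1 (relative accuracy).** The iteration (2) is *$\kappa$-accurate* if there are weights $\xi_0,\dots,\xi_D\ge0$ with sum $\kappa^2$, and constants $C,\nu>0$, such that for all $k$,

$$\|e^k\|\le R_k+\sigma_k,\qquad R_k^2:=\sum_{d=0}^D\xi_d\|g^{k-d}\|^2,\qquad\sigma_k:=Ck^{-1-\nu}.$$

The basic example is $\|e^k\|\le\kappa\|g^k\|$. For LAPG, take $\xi_0=0$ and $\xi_1=\dots=\xi_D=\xi$. The right side of (3) is then $R_k^2/M^2$, so each stored gradient has error at most $R_k/M$. Hence LAPG satisfies $\|e^k\|\le R_k$ with $\kappa=\sqrt{D\xi}$.

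**Remark 1 (sampled gradients).** Run the stochastic LAPG of [1] with batch size $N_k=k^3$, horizon $\lceil3\log(k+1)/(1-\gamma)\rceil$, and a variance term of order $\log(k+1)/N_k$ in the trigger. The single-trajectory estimates are bounded. By Hoeffding's inequality and the Borel–Cantelli lemma, the estimation errors are almost surely $O(k^{-5/4})$. The method is therefore almost surely $\sqrt{D\xi}$-accurate, and Theorems 1 and 4 apply to it.

## IV. Main Results

The convergence results use two assumptions.

**Assumption 1:** $\rho(s)>0$ for every $s$.

**Assumption 2:** The iteration is $\kappa$-accurate, and $0<\alpha<(1-\kappa^2)/L$.

Assumption 1 is the exploration condition of [3]. For LAPG with $\xi>0$, Assumption 2 follows from the stepsize rule $\alpha\le(1-3D\xi)/L$ of [1].

The first lemma describes the tail of the iteration, whether or not its limit is optimal.

**Lemma 1 (tail behavior).** Under Assumptions 1 and 2, $V_{\theta^k}$ converges to a vector $V_\infty$. Define

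$$c:=c^{V_\infty},\quad B:=\{(s,a):c(s,a)\ne0\},\quad p_k:=\sum_{(s,a)\in B}\pi_k(a|s),\quad\delta_k:=\mathcal L(\theta^k)-\rho^\top V_\infty.$$

If $B\ne\emptyset$, then for large $k$ the quantities $p_k$, $\delta_k$ and $\|\nabla^k\|$ are positive and $\Theta(1/k)$. Moreover, $\|g^k\|$ and $\|V_{\theta^k}-V_\infty\|$ are $O(1/k)$.

*Proof:* See Appendix B.

The next two lemmas bound the accumulated error from opposite sides. Let $n_s$ and $z_s$ count the actions with $c(s,a)>0$ and $c(s,a)=0$, respectively. Since $p_k\to0$, we have $z_s\ge1$.

**Lemma 2 (error budget).** In the setting of Lemma 1 with $B\ne\emptyset$,

$$\alpha\sum_{k\le K}\|e^k\|\le\frac{\kappa\,\Gamma}{\sqrt{1-\kappa^2}}\log K+O(1),\qquad\Gamma^2:=\sum_s\frac{n_sz_s}{n_s+z_s}.$$

*Proof:* See Appendix C.

**Lemma 3 (cost of suppressing an action).** In the setting of Lemma 1, suppose that $c(s,a_+)<0$. Write $g^k=h^k+f^k$, where the entries of $h^k$ in state $s$ satisfy

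$$\sum_ah^k_{s,a}=0,\qquad |h^k_{s,a}|=O(\pi_k(a|s)),\qquad h^k_{s,a_+}\le0\ \text{ for all large }k.$$

Then

$$\alpha\sum_{k\le K}\|f^k\|\ge\frac{\log K-O(\log\log K)}{\sqrt{A(A-1)}}.$$

*Proof:* See Appendix D.

All states contribute to the error budget, but the budget can be spent on a single improving action. Comparing the coefficients of $\log K$ gives the threshold. To cover ties, define

$$\kappa_0^{-2}:=S(A-1)\lfloor A^2/4\rfloor,\qquad\kappa_1^{-2}:=(A-1)^2+(S-1)(A-1)\lfloor A^2/4\rfloor.$$

**Theorem 1 (global convergence).** Let Assumptions 1 and 2 hold. Suppose that either the instance is tie-free and $\kappa<\kappa_*$, or $\kappa<\kappa_0$. Then, from every initialization,

$$\mathcal L(\theta^k)-\mathcal L^*=O(1/k).$$

*Proof:* See Appendix E.

**Theorem 2 (sharpness).** Fix $S$, $A$, $\gamma$ and a positive $\rho$. If $\kappa>\kappa_*$, there is a tie-free instance with the following property. For every $\alpha>0$ and all nonnegative weights with sum $\kappa^2$, some iteration (2) satisfies $\|e^k\|\le R_k$ for all $k>D$ and converges to a suboptimal policy. If $\kappa>\kappa_1$, the same holds for an instance that may have ties.

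*Proof:* See Appendix F.

Thus $\kappa_*$ is exact for tie-free instances. With ties and $S\ge2$, the two bounds differ by a factor of at most $\sqrt{S/(S-1)}$.

Geometrically, $\|e^k\|\le\kappa\|g^k\|$ allows an angle of $\arcsin\kappa$ between the step direction and the negative gradient. For a three-armed bandit, the critical angle is $30^\circ$.

The errors in Theorem 2 are chosen adversarially. The next theorem shows that staleness produces harmful errors by itself.

**Theorem 3 (failure of LAPG).** There is an absolute constant $C_0$ such that the following holds. Let $S\ge2$, $A\ge3$, $\kappa=\sqrt{D\xi}$, and

$$\frac{5000}{S(A-1)^2}\le D\xi\le\frac13,\qquad M\ge\max\{2,\;C_0\,\kappa(1+\kappa\sqrt S)\}.$$

For every $\gamma$, positive $\rho$ and $\varepsilon>0$, there is a tie-free instance with losses in $[0,3]$ such that, for every $\alpha>0$, LAPG with exact gradients satisfies

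$$\lim_{k\to\infty}\mathcal L(\theta^k)=\mathcal L^*+\frac{\rho(1)}{1-\gamma}\ \ge\ \sup_\theta\mathcal L(\theta)-\varepsilon$$

for all $\theta^1$ in a nonempty open set.

*Proof:* See Appendix G.

The largest $D\xi$ that is safe for all tie-free instances therefore has order $1/(SA^2)$. At the lower end of the stated range, two learners suffice once $S(A-1)^2$ is large.

The construction has one heavy learner and $M-1$ light ones. The light learners dislike one action, and the heavy learner favors it twice as strongly. By (1), each learner's influence on that action is proportional to the action's probability at the learner's last upload. While this probability falls, the light learners upload rarely, so they are counted at an older and larger probability. They outweigh the heavy learner and drive the probability down further.

Even a trigger small enough to be safe eventually skips almost all communication.

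**Theorem 4 (communication complexity).** Run LAPG on a tie-free instance under Assumptions 1 and 2, with $0<D\xi<1/4$. The number of uploads in $K$ iterations is $\Theta(\log K)$. If also $D\xi<\kappa_*^2$, an $\epsilon$-optimal policy is reached after $O(\log(1/\epsilon))$ uploads.

*Proof:* See Appendix H.

Finally, define *synchronized LAPG* by requiring all learners to upload whenever at least one satisfies (3). It is again $\sqrt{D\xi}$-accurate.

**Theorem 5 (synchronized uploads).** Let Assumption 1 hold, $D\xi<1$ and $0<\alpha<(1-D\xi)/L$. On every instance and from every initialization, synchronized LAPG with exact gradients satisfies $\mathcal L(\theta^k)-\mathcal L^*=O(1/k)$. If the instance is tie-free and $0<D\xi<1/4$, it makes $\Theta(\log K)$ uploads in $K$ iterations.

*Proof:* See Appendix I.

Identical learners are synchronized automatically. Hence heterogeneity, which is the source of the savings proved in [1], is also necessary for the failure in Theorem 3.

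## V. Conclusions

In tie-free MDPs, softmax PG tolerates relative gradient errors below $1/((A-1)\sqrt S)$ and can fail above this value. For $S\ge2$ and $A\ge3$, LAPG has the same threshold up to an absolute constant. It can be made safe by scaling the trigger with the size of the MDP or by synchronizing uploads.

Our rates have instance-dependent constants, as do those for exact softmax PG. The failing initializations in Theorem 3 are close to a deterministic policy. The exact constant for LAPG, and its behavior from the uniform policy, remain open.

## Appendix

### A. Preliminary facts

For any $V\in\mathbb R^S$, telescoping along a trajectory gives

$$\mathcal L(\theta)-\rho^\top V=\sum_{s,a}\mu_\theta(s)\pi_\theta(a|s)c^V(s,a).\tag{4}$$

Both (1) and (4) hold for any loss and any initial distribution.

The first and second derivatives of $\log\pi_\theta$ are uniformly bounded, and

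$$\pi_{\theta'}(a|s)\le e^{2\|\theta-\theta'\|}\pi_\theta(a|s).\tag{5}$$

The first and second derivatives of $\mu_\theta$ and $V_\theta$ are also uniformly bounded, since these are smooth functions on the compact set of policies. Consequently, if $c^V$ vanishes outside a set $B$, then (4) and its derivatives give

$$\|V_\theta-V\|+\|\nabla\mathcal L(\theta)\|+\|\nabla^2\mathcal L(\theta)\|=O\Big(\sum_{(s,a)\in B}\pi_\theta(a|s)\Big).\tag{6}$$

We will also use

$$2\langle\nabla^k,g^k\rangle=\|\nabla^k\|^2+\|g^k\|^2-\|e^k\|^2.\tag{7}$$

### B. Proof of Lemma 1

Here $C$ and $C'$ denote positive constants independent of $k$. Smoothness and (7) give

$$\mathcal L(\theta^k)-\mathcal L(\theta^{k+1})\ge\frac\alpha2\Big(\|\nabla^k\|^2+(1-\alpha L)\|g^k\|^2-\|e^k\|^2\Big).$$

Choose $\varepsilon>0$ with $(1+\varepsilon)\kappa^2<1-\alpha L$, and use $\|e^k\|^2\le(1+\varepsilon)R_k^2+(1+1/\varepsilon)\sigma_k^2$. Summation yields

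$$\mathcal L(\theta^k)-\mathcal L(\theta^{K+1})\ge\frac1C\sum_{i=k}^K\big(\|\nabla^i\|^2+\|g^i\|^2\big)-C\sum_{d=1}^D\|g^{k-d}\|^2-C\sum_{i\ge k}\sigma_i^2.\tag{8}$$

Since $\mathcal L$ is bounded, $\nabla^k$ and $g^k$ are square summable.

By (1) and Assumption 1, $\|\nabla_\theta V_\theta(s)\|\le C\|\nabla\mathcal L(\theta)\|$ for every $s$. Therefore

$$\|V_{\theta^{k+1}}-V_{\theta^k}\|\le C\big(\|\nabla^k\|\|g^k\|+\|g^k\|^2\big).$$

The right side is summable, so $V_\infty$ exists.

Assume $B\neq\emptyset$. On $B$, the advantages in (1) are eventually bounded away from zero. Together with (6), this gives

$$\|\nabla^k\|=\Theta(p_k),\qquad|\delta_k|+\|V_{\theta^k}-V_\infty\|=O(p_k).\tag{9}$$

Put $q_k:=p_k+\sigma_k$. Since $g^k\to0$, (5) implies $q_{k+1}/q_k\to1$. Fix $\kappa'\in(\kappa,1)$. For large $k$, the ratios $u_k:=\|g^k\|/q_k$ satisfy

$$u_k\le C+\kappa'\max_{0\le d\le D}u_{k-d},$$

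so they are bounded. By (5) again,

$$1/p_{k+1}\le e^{C(p_k+\sigma_k)}/p_k\le e^{C\sigma_k}(1/p_k+C').$$

As $\sigma_k$ is summable, $1/p_k=O(k)$. Hence $\sigma_k=o(p_k)$ and $\|g^k\|=O(p_k)$, and the increments of $1/p_k$ are bounded.

It follows that $W_k:=\sum_{i\ge k}p_i^2\ge p_k/C$. Letting $K\to\infty$ in (8) gives $\delta_k\ge W_k/C-o(p_k)$. With (9), this shows that $W_k$, $\delta_k$ and $p_k$ are eventually positive and comparable. Finally,

$$W_k-W_{k+1}=p_k^2\ge W_k^2/C$$

implies $1/W_{k+1}\ge1/W_k+1/C$. Thus $W_k=O(1/k)$, and all the claims follow. ∎

### C. Proof of Lemma 2

We first compare $\delta_k$ with the gradient. By (1), (4) and Lemma 1,

$$\delta_k=\sum_{(s,a)\in B}\nabla^k_{s,a}+O(k^{-2}).$$

Let $\lambda_s:=n_s/(n_s+z_s)$. Define $u_{s,a}$ to be $1-\lambda_s$, $-\lambda_s$ or $0$ according as $c(s,a)$ is positive, zero or negative. Then $\|u\|=\Gamma$.

The gradient sums to zero in each state, so adding $\lambda_s$ to every $u_{s,a}$ does not change $\langle u,\nabla^k\rangle$. For large $k$, the gradient entries with $c<0$ are negative. Hence

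$$\langle u,\nabla^k\rangle=\sum_{c>0}\nabla^k_{s,a}+\sum_{c<0}\lambda_s\nabla^k_{s,a}\ge\sum_B\nabla^k_{s,a}.$$

Therefore $\delta_k\le\Gamma\|\nabla^k\|+O(k^{-2})$. In particular $\Gamma>0$, and

$$\|\nabla^k\|/\delta_k\ge1/\Gamma-O(1/k).\tag{10}$$

If $\kappa=0$, the errors are summable and the lemma holds. Let $\kappa>0$. All sums below run from a large fixed index to $K$.

By (5) and (6), the Hessian is $O(1/k)$ between $\theta^k$ and $\theta^{k+1}$. Thus

$$\delta_k-\delta_{k+1}=\alpha\langle\nabla^k,g^k\rangle+O(k^{-3}).$$

This gives $\delta_{k+1}/\delta_k=1+O(1/k)$ and

$$\log(\delta_k/\delta_{k+1})=\alpha\langle\nabla^k,g^k\rangle/\delta_k+O(k^{-2}).$$

Summing,

$$\alpha\sum\frac{\langle\nabla^k,g^k\rangle}{\delta_k}=\log K+O(1).\tag{11}$$

Next, $\|e^k\|^2\le R_k^2+O(k^{-2-\nu})$, and $1/\delta_k=1/\delta_{k-d}+O(1)$ for $d\le D$. Shifting indices gives

$$\sum\frac{\|e^k\|^2}{\delta_k}\le\kappa^2\sum\frac{\|g^k\|^2}{\delta_k}+O(1).$$

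Substituting this and (7) into (11), and applying the AM–GM inequality, we obtain

$$\log K+O(1)\ge\frac\alpha2\sum\frac{\|\nabla^k\|^2+(\kappa^{-2}-1)\|e^k\|^2}{\delta_k}\ge\frac{\sqrt{1-\kappa^2}}{\kappa}\,\alpha\sum\frac{\|\nabla^k\|\,\|e^k\|}{\delta_k}.$$

The lemma follows from (10), because $\sum\|e^k\|/k=O(1)$. ∎

### D. Proof of Lemma 3

Drop $s$ from the notation and write $+$ for $a_+$. Decompose

$$\theta^k=\theta^1+H^k+F^k,\qquad H^k:=-\alpha\sum_{i<k}h^i,\qquad F^k:=-\alpha\sum_{i<k}f^i.$$

Then $\sum_aH_a^k=0$, and $H_+^k$ is bounded below.

Fix a large $K$, and let $b$ be a most probable action at iteration $K$. Since $\pi_K(a_+)=O(1/K)$, we have $b\ne a_+$ and $\theta_b^K-\theta_+^K\ge\log K-O(1)$. With $k_b:=K$, this gives

$$H_b^K\ge\log K+F_+^{k_b}-F_b^{k_b}-O(1).\tag{12}$$

For $a\notin\{b,a_+\}$, let $k_a$ be the last $k\le K$ such that

$$\theta_a^k\ge\theta_+^k-2\log\log(k+2),$$

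and set $k_a=1$ if there is none. For $k_a<k\le K$,

$$\pi_k(a)\le\frac{\pi_k(a_+)}{\log^2(k+2)}=O\Big(\frac1{k\log^2(k+2)}\Big).$$

This bound is summable, so $H_a^K\ge H_a^{k_a}-O(1)$ uniformly in $K$. The definition of $k_a$ and the lower bound on $H_+$ then give

$$H_a^K\ge F_+^{k_a}-F_a^{k_a}-O(\log\log K).\tag{13}$$

Adding (12), (13) and $H_+^K\ge-O(1)$ yields

$$\log K-O(\log\log K)\le\sum_{a\ne a_+}\big(F_a^{k_a}-F_+^{k_a}\big)=\alpha\sum_{i<K}\langle f^i,w^i\rangle.$$

Here $w^i:=\sum_{a\ne a_+:\,k_a>i}(\mathbf 1_{a_+}-\mathbf 1_a)$, where $\mathbf 1_a$ is a coordinate vector. If this sum has $n\le A-1$ terms, then $\|w^i\|^2=n^2+n\le A(A-1)$. Cauchy–Schwarz completes the proof. ∎

### E. Proof of Theorem 1

If $B=\emptyset$, then $\mathcal L$ is constant by (4). If $c\ge0$, then (4) shows that $\rho^\top V_\infty=\mathcal L^*$, and Lemma 1 gives the rate. It remains to exclude $c(s,a_+)<0$.

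In that case $h^k=\nabla^k$ satisfies the hypotheses of Lemma 3, by (1). Comparing Lemmas 2 and 3 gives

$$\frac{\kappa\Gamma}{\sqrt{1-\kappa^2}}\ge\frac1{\sqrt{A(A-1)}},\qquad\text{so}\qquad\kappa^2\ge\frac1{1+A(A-1)\Gamma^2}.\tag{14}$$

Suppose the instance is tie-free. Choose a deterministic policy $b$ that uses only actions with $c=0$. Then $V_\infty$ solves the Bellman equation of $b$, so $V_\infty=V_b$. Each state therefore has exactly one action with $c=0$. The state containing $a_+$ has $n_s\le A-2$, so

$$1+A(A-1)\Gamma^2\le1+A(A-2)+(S-1)(A-1)^2=\kappa_*^{-2}.$$

In general, $nz/(n+z)\le\lfloor m^2/4\rfloor/m$ whenever $n+z\le m$. We may take $m=A-1$ in the state containing $a_+$, and $m=A$ elsewhere. This gives

$$1+A(A-1)\Gamma^2\le1+A\lfloor(A-1)^2/4\rfloor+(S-1)(A-1)\lfloor A^2/4\rfloor\le\kappa_0^{-2}.$$

The last step is immediate for $A=2$. For $A\ge3$ it follows from

$$(A-1)\lfloor A^2/4\rfloor-A\lfloor(A-1)^2/4\rfloor\ge(A-1)^2/4\ge1.$$

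In both cases (14) contradicts the hypothesis on $\kappa$. ∎

### F. Proof of Theorem 2

Make every state absorbing. Then $\mathcal L(\theta)=\sum_{s,a}w_{s,a}\pi_\theta(a|s)$, where $w_{s,a}=\rho(s)\ell(s,a)/(1-\gamma)$ can be chosen freely. The instance is tie-free exactly when the weights within each state are distinct.

Fix $z\in\{1,\lfloor A/2\rfloor\}$. Choose a set $Z_s$ of actions in each state, with $|Z_1|=1$ and $|Z_s|=z$ for $s\ge2$. Choose $a_+\notin Z_1$. Put $w=0$ on the sets $Z_s$ and $w_{1,a_+}=-1$, and give all remaining pairs distinct positive weights.

Define $\theta^\circ=0$ on the sets $Z_s$, and $\theta^\circ_{1,a_+}=\log\varepsilon$. On the remaining pairs, define $\theta^\circ$ by

$$\frac{w_{s,a}e^{\theta^\circ_{s,a}}}{|Z_s|}=\begin{cases}1/(A-1),&s=1,\\ z/A,&s\ge2.\end{cases}$$

Consider the sequence

$$\theta^k=\theta^\circ+v\log t_k,\qquad t_k=t_1+\alpha(k-1),\qquad v_{s,a}=\mathbf 1\{a\in Z_s\}-|Z_s|/A.$$

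Its policies concentrate on the sets $Z_s$. Hence $\mathcal L(\theta^k)\to0$, whereas $\mathcal L^*=-1$.

As $t_k\to\infty$, we have $t_kg^k\to-v$. For $a\notin Z_s$, we have $t_k\nabla^k_{s,a}\to w_{s,a}e^{\theta^\circ_{s,a}}/|Z_s|$. The gradient entries on $Z_s$ are equal to one another, so the zero sum determines them.

It follows that $t_ke^k\to0$ in every state $s\ge2$. In state 1, up to $O(\varepsilon)$, the limit of $t_ke^k$ is $1/A$ at $a_+$ and $-1/(A(A-1))$ at every other action. This vector has squared norm $1/(A(A-1))$. Since

$$\|v\|^2=\frac{A-1+(S-1)z(A-z)}{A},$$

for each $0\le d\le D$ we obtain

$$\frac{\|e^k\|^2}{\|g^{k-d}\|^2}\longrightarrow\frac1{(A-1)^2+(S-1)(A-1)z(A-z)}+O(\varepsilon).$$

For $z=1$, the fraction is $\kappa_*^2$ and the instance is tie-free. For $z=\lfloor A/2\rfloor$, it is $\kappa_1^2$. Choosing $\varepsilon$ small and then $t_1$ large gives $\|e^k\|\le R_k$ for all $k>D$. ∎

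### G. Proof of Theorem 3

**The instance.** Make every state absorbing. Fix distinct actions $b$ and $a_+$. Call $(s,a)$ *ordinary* if $a\ne b$ and $(s,a)\ne(1,a_+)$.

Dividing all objectives by $\rho(1)/(1-\gamma)$ and multiplying $\alpha$ by this number does not change the iterates. After this normalization, let

$$\mathcal L_m=\frac{\pi_\theta(a_+|1)}{M-1}\quad(m<M),\qquad\mathcal L_M=-2\pi_\theta(a_+|1)+\sum_{\text{ordinary}}w_{s,a}\pi_\theta(a|s),$$

where the $w_{s,a}$ are distinct, positive and sufficiently small. Adding $2$ to $\ell_M$ changes no gradient and puts all losses in $[0,3]$. The instance is tie-free, and it suffices to prove that $\pi_k(b|s)\to1$ for every $s$.

Call learner $M$ *heavy* and the others *light*. The light learners upload together. By (3), they upload only if $\nabla\pi_\theta(a_+|1)$ has changed by at least $(M-1)R_k/M\ge R_k/2$.

**The invariant.** Put $J:=A-1\ge2$, $\eta:=10^{-3}$, $r_*:=0.002$ and $t=t_k:=t_1+\alpha(k-1)$. Define

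$$x_{s,a}:=w_{s,a}e^{\theta_{s,a}-\theta_{s,b}}\ \text{ for ordinary pairs},\qquad y:=e^{\theta_{1,a_+}-\theta_{1,b}}.$$

Let $x_s$ be the geometric mean of the $x_{s,a}$ in state $s$, and let $r:=y/x_1$. Write $\hat y$ for the value of $y$ at the last light upload.

We prove by induction that the following hold at every iteration.

* (a) $|\log(x_{s,a}/x_{s,a'})|\le\eta$ within each state.
* (b) $0.99\le Atx_s\le1.01$ for $s\ge2$, and $Jtx_1\le2$.
* (c) $r\le0.1$, and $r\le r_*$ at every light upload.
* (d) Every light upload after iteration $D$ occurs at a time $t$ at least twice that of the previous light upload.

Initialize in the nonempty open set on which the log ratios in (a) have absolute value below $\eta/4$, and

$$0.99<At_1x_s<1.01\ \ (s\ge2),\qquad Jt_1x_1<1,\qquad r<r_*/2.$$

In this proof, $C$ denotes absolute constants, and $o(1)$ tends to zero as $t_1\to\infty$, uniformly in $k$. We take $t_1$ large. The notation $e^{\pm u}$ means a factor in $[e^{-u},e^u]$, and $\Delta$ denotes the change from $k$ to $k+1$. Assume (a)–(d) through iteration $k$.

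**Step 1: gradient sizes.** All actions other than $b$ have probability $O(1/t)$. The fresh heavy gradient has entries $(1+o(1))x_{s,a}$ on ordinary pairs and $-(2+o(1))y$ at $(1,a_+)$. Its entries at $b$ make each state sum to zero.

The fresh total light gradient is supported on state 1. Its entries are

$$\pi(a_+)(1-\pi(a_+))\ \text{ at }a_+,\qquad-\pi(a_+)\pi(a)\ \text{ at }a\ne a_+.\tag{15}$$

These equal $(1+o(1))y$ at $a_+$, $-(1+o(1))y$ at $b$, and $O(y/t)$ elsewhere.

Thus $\|\nabla^i\|\le C\sqrt S/t_i$ for $i\le k$. Since $\|g^i\|\le\|\nabla^i\|+R_i$ and $\kappa\le1/\sqrt3$, induction on $i$ gives $\|g^i\|\le C\sqrt S/t_i$. The stored light gradient is within $R_i$ of the fresh one. So at every iteration $i\le k$,

$$R_i\le C\kappa\sqrt S/t_i,\qquad\hat y\le C(1+\kappa\sqrt S)/t_i.\tag{16}$$

**Step 2: the heavy gradient is nearly fresh.** Let $\hat t$ be the time of the last heavy upload, and put $u:=(t-\hat t)/\hat t$.

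Only the heavy learner affects states $s\ge2$. Since time $\hat t$, each $\log x_{s,a}$ in those states has decreased at a constant rate of at least $0.9/\hat t$. At time $\hat t$, the heavy gradient entry at $(s,b)$ had magnitude at least $0.6/\hat t$. The stored gradient is within $R_k/M$ of the fresh one, so

$$\frac{0.6\sqrt{S-1}}{\hat t}\big(1-e^{-0.9u}-o(1)\big)\le\frac{C\kappa\sqrt S}{M\hat t}.$$

For large $C_0$, this implies $u\le C\kappa/M+o(1)$.

By Step 1, every logit has moved at speed at most $C(1+\kappa\sqrt S)/\hat t$ since time $\hat t$. Its displacement is therefore at most $C/C_0+o(1)$, which is below $\eta/100$ for a suitable absolute $C_0$. Hence the *stored* heavy gradient has entries

$$e^{\pm\eta/10}x_{s,a}\ \text{ on ordinary pairs},\qquad-2e^{\pm\eta/10}y\ \text{ at }(1,a_+),\tag{17}$$

where $x_{s,a}$ and $y$ take their current values. The same argument applies at all earlier iterations.

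**Step 3: preservation of (a) and (b).** By (17), the heavy learner decreases $\log(x_{s,a}/x_{s,a'})$ whenever this quantity exceeds $\eta/4$. Each step changes it by $o(1)$.

Consider a period between light uploads that starts at time $t_0$. By (15) and (16), the light learners contribute at most $O(\hat y\,t/t_0)=O(1/t_0)$ to this log ratio during the period. By (d), these contributions sum to $O(1/t_1)$. The log ratio therefore stays below $\eta/4+o(1)$, which proves (a).

For $s\ge2$, (a) and (17) give $-\Delta\log x_s=\alpha Ax_se^{\pm1.1\eta}$. Thus $\Delta(1/x_s)=\alpha Ae^{\pm1.2\eta}$, which preserves the first part of (b).

In state 1, the light learners can only decrease $x_1$, by (15). There are $J-1$ ordinary actions, and $y\le0.1x_1$. Hence

$$-\Delta\log x_1\ge\alpha\big(Jx_1e^{-1.1\eta}-2ye^{\eta}\big)\ge0.89\,\alpha Jx_1.$$

It follows that

$$\Delta(1/x_1)\ge0.89\,\alpha J,\tag{18}$$

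which preserves the second part of (b).

**Step 4: the ratio $r$ between light uploads.** The logit of $b$ cancels in $r$. By (15) and (17),

$$\Delta\log r\le\alpha\big(x_1e^{1.1\eta}+2ye^\eta-0.99\hat y\big)\le\alpha\big(1.21x_1-0.99\hat y\big).\tag{19}$$

Let the last light upload be at time $t_0$, with $x_1=x_0$ and $r=r_0\le r_*$. Then $\hat y=r_0x_0$. Put $Y:=J\hat y\,(t_{k+1}-t_0)$.

By (18) and comparison with an integral, the sum of $\alpha x_1$ from that upload through iteration $k$ is at most

$$\alpha x_0+\frac{\log(1+Y/r_0)}{0.89J}.$$

For large $t_1$ we have $1.21\alpha x_0\le0.1/J$. Summing (19) therefore gives, at iteration $k+1$,

$$\log r\le\log r_0+\frac{1.36\log(1+Y/r_0)-0.99Y+0.1}{J}.$$

The right side increases with $r_0$, because $1.36/J<1$. Replacing $r_0$ by $r_*$ yields

$$\log\frac r{r_*}\le\frac{\varphi(Y)+0.1}J,\qquad\varphi(Y):=1.36\log(1+500Y)-0.99Y.\tag{20}$$

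The concave function $\varphi$ is maximized where $1+500Y=680/0.99$, and its maximum is below $7.6$. Thus $r\le r_*e^{3.85}<0.1$. Also, $\varphi(Y)<-0.4$ for all $Y\ge12.5$.

**Step 5: the next light upload.** Suppose the light learners upload at iteration $k+1$. If $k+1\le D$, then $r$ has changed by a factor $1+o(1)$ since initialization, so $r\le r_*$.

Otherwise, (b) and (17) show that each state $s\ge2$ contributes at least $0.97(A-1)/(At_i^2)$ to $\|g^i\|^2$ for $1\le i\le k$. Since $S-1\ge S/2$ and $(A-1)/A\ge2/3$,

$$R_{k+1}\ge0.95\,\kappa\sqrt{S/3}\,/\,t_{k+1}.$$

By (15), the total light gradient has changed by at most $1.5\max\{y,\hat y\}$, where $\hat y$ still refers to the previous upload. The trigger therefore implies

$$Jt_{k+1}\max\{y,\hat y\}\ge\frac{0.95}{3\sqrt3}\,J\kappa\sqrt S\ge\frac{0.95\sqrt{5000}}{3\sqrt3}>12.9.$$

Steps 3 and 4 give $Jt_{k+1}y\le0.2$, so $Jt_{k+1}\hat y>12.9$. On the other hand, $Jt_0\hat y\le2r_*$. Hence $t_{k+1}\ge2t_0$ and $Y\ge12.5$, and (20) gives $r\le r_*$. This proves (c) and (d).

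The induction is complete. By (a)–(c), all $x_{s,a}$ and $y$ tend to zero, so $\pi_k(b|s)\to1$ for every $s$. ∎

### H. Proof of Theorem 4

As in Appendix E, tie-freeness implies that the complement of $B$ is the graph of a deterministic policy $b$. Apply (6) to the loss $\ell_m$, with $V$ the value function of $b$ under $\ell_m$. With Lemma 1, this gives

$$\|\nabla\mathcal L_m(\theta^{k+1})-\nabla\mathcal L_m(\theta^k)\|=O(k^{-2}).\tag{21}$$

In particular, $\|\nabla^{k+1}\|/\|\nabla^k\|\to1$.

Let $u:=\limsup\|g^k\|/\|\nabla^k\|$, which is finite by Lemma 1. Definition 1 gives $u\le1+\kappa u$. Since $\kappa<1/2$,

$$\liminf\frac{\|g^k\|}{\|\nabla^k\|}\ge1-\kappa u\ge1-\frac\kappa{1-\kappa}>0.$$

Thus $\|g^k\|$ and $R_k$ are $\Theta(1/k)$.

Suppose a learner uploads consecutively at iterations $k<k'\le2k$. By (3) and (21),

$$R_{k'}/M\le O\big((k'-k)/k^2\big)+o(1/k).$$

The last term is needed only for the sampled gradients of Remark 1. Consequently, for large $k$, the ratio $k'/k$ exceeds a fixed constant greater than one. Each learner therefore uploads $O(\log K)$ times.

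Conversely, $g^k$ is constant while nobody uploads, and $\|g^k\|=\Theta(1/k)$. Successive iterations containing an upload thus have bounded ratio, which gives $\Omega(\log K)$ uploads.

The last claim follows by taking $K=O(1/\epsilon)$ in Theorem 1. ∎

### I. Proof of Theorem 5

Let $\hat k\le k$ be the last iteration with an upload, so that $g^k=\nabla^{\hat k}$. Lemma 1 applies. As in Appendix E, it suffices to exclude $c(s,a_+)<0$, so suppose such a pair exists.

If $\hat k$ were eventually constant, then $g^k$ would be eventually constant, and hence zero. The iterates would stop, contradicting $0<p_k\to0$. Thus $\hat k\to\infty$.

Lemma 1 now gives both $\|g^k\|=\Theta(1/\hat k)$ and $\|g^k\|=O(1/k)$. Therefore $k=O(\hat k)$, and

$$\|\theta^k-\theta^{\hat k}\|=\alpha(k-\hat k)\|g^k\|=O(1).$$

By (1) and (5), $h^k:=g^k$ satisfies all the hypotheses of Lemma 3 with $f^k=0$. This contradicts the conclusion of that lemma.

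The upload count follows as in Appendix H, because each synchronization after the first is caused by some learner satisfying (3). ∎
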